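# How many measurements does feedback-based optimization need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback with an approximate Jacobian can be certified to converge despite model mismatch, but its limit is in general suboptimal. We determine how many noise-free measurements of a static plant with $n$ inputs are needed, by any algorithm, to come within a factor $R$ of the globally optimal cost. For unconstrained positive definite quadratic costs and one full block of Jacobian uncertainty, the number is

$$
\prod_{i=1}^n\max\Big\{1,\ \frac{\kappa_i\sqrt R}{(R-1)\sqrt{1+\kappa_i}}\Big\},
$$

up to factors polynomial in $n$ and constants depending on $R$ and on the conditioning of the data. The $\kappa_i$ are ratios of eigenvalues of the quadratic form that describes the uncertainty. For strongly convex input costs, nonnegative smooth convex penalties, convex input constraints and norm-bounded uncertainty, the same formula with all $\kappa_i$ equal gives the worst-case complexity. The lower bounds hold for randomized algorithms that also measure exact Jacobians. The upper bounds are attained by fixed-model feedback with random constant offsets.

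## I. Introduction

Feedback-based optimization steers a physical system to an efficient operating point by inserting measurements into an optimization algorithm [2], [3]. It is attractive in power grids because a crude sensitivity matrix is often enough to run it [4]. Colombino, Simpson-Porco and Bernstein [1] gave a rigorous account of this robustness. They assume that the Jacobian of the plant lies in a known set, and derive matrix inequalities under which the Online Approximate Gradient (OAG) algorithm converges geometrically. They also bound the distance from its limit to a KKT point.

The remaining error does not decrease with time. One may try to remove it by learning the Jacobian, by probing the plant or by restarting the controller. In this work, we quantify what any such scheme can gain under the norm-bounded uncertainty model of [1]. For $R>1$ and $\kappa,\kappa_1,\dots,\kappa_n>0$, let

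$$
\beta_R(\kappa):=\frac{\kappa\sqrt R}{(R-1)\sqrt{1+\kappa}},\qquad
M_R:=\prod_{i=1}^n\max\{1,\beta_R(\kappa_i)\}. \tag{1}
$$

Note that $\beta_R(\kappa)>1$ exactly when $R<1+\kappa$. Our contributions are the following.

- For unconstrained quadratic costs, every nominal model and every full uncertainty block with invertible weights, the number of measurements needed for ratio $R$ lies between $cn^{-2}M_R-1$ and $Cn\log^2(2n)M_R$ (Proposition 4).
- For a $\mu$-strongly convex input cost, an $L$-smooth convex penalty and Jacobian error at most $\gamma$, the worst-case number is $\max\{1,\beta_R(\kappa)\}^n$ up to polynomial factors, where $\kappa=L\gamma^2/\mu$ (Proposition 6).
- In the latter setting, an explicit regularization of OAG attains the ratio $1+\kappa$ for every $\kappa$. Random offsets in the same controller attain the rest of the optimal trade-off (Propositions 5 and 6).

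Work following [1] has studied convergence with inexact Jacobians [5], [6], and has used probing to approach stationary points of nonconvex problems [7], [8]. Regularization against sensitivity errors was proposed for linear plants in [9]. To our knowledge, this literature contains no matching bounds on the number of measurements needed for a global guarantee.

Exponential lower bounds obtained by hiding a well in a Lipschitz function are classical [10]. The closest characterization that we know is that of Bachoc, Cesari and Gerchinovitz [11] for certified Lipschitz optimization. Their upper and lower bounds differ by factors exponential in the dimension, so they do not determine a base such as (1). Our sampling density resembles their integrand, and our volume arguments follow the pattern of rate-distortion theory [12]. The product in (1) is analogous to the product of unstable eigenvalues in the data-rate theorem [13].

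*Notation:* Norms are Euclidean or spectral, $\partial\pi$ is the Jacobian of $\pi$, $|S|$ is the volume of a set $S$, and $\mathbb B$ is the unit ball. Given $R>1$, we write $\tau:=1-1/R$, so that

$$
\beta_R(\kappa)^{-2}=\tau^2R(1+\kappa)/\kappa^2. \tag{2}
$$

The positive constants $c,C$ may change from line to line. Their dependence is specified in each statement.

## II. Preliminaries

This section collects the standard inequalities used below. Let $g\ge0$ be convex with $1$-Lipschitz gradient, and let $p=\nabla g(y)-\nabla g(y')$. Then [14, Theorem 2.1.5]

$$
g(y)-g(y')\le\langle\nabla g(y),y-y'\rangle-\tfrac12\|p\|^2,\qquad
\langle p,y-y'\rangle\ge\|p\|^2. \tag{3}
$$

Since $0\le g(y-\nabla g(y))\le g(y)-\frac12\|\nabla g(y)\|^2$, we have $\|\nabla g\|^2\le2g$. Therefore

$$
2g(y+e)\le\big(\sqrt{2g(y)}+\|e\|\big)^2\le 2Rg(y)+\|e\|^2/\tau. \tag{4}
$$

In particular, $\sqrt{2g}$ is $1$-Lipschitz.

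A variational inequality with a continuous, strongly monotone operator on a nonempty closed convex set has a unique solution [15, Theorem 2.3.3]. Consequently, a continuously differentiable, strongly convex–strongly concave function on a product of such sets has a saddle point.

## III. Measurements vs optimality

We consider a plant $y=\pi(u)$, where $\pi:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and includes the effect of a constant unknown disturbance. The soft-constrained problem of [1] is

$$
\Phi^\star:=\min_{u\in\mathcal U}\Phi(u),\qquad \Phi(u):=f(u)+g(\pi(u)).
$$

The operator knows $f$, $g$, $\mathcal U$ and a set of matrices $\mathcal J$. The plant is *admissible* if $\partial\pi(u)\in\mathcal J$ for all $u\in\mathcal U$. A *measurement* applies an input $u\in\mathcal U$ and returns $\pi(u)$.

**Definition 1 (Measurement complexity).** For $R>1$, $N(R)$ is the least $N$ for which some adaptive randomized algorithm, using at most $N$ measurements, returns $\hat u\in\mathcal U$ satisfying

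$$
\Pr\big[\Phi(\hat u)\le R\,\Phi^\star\big]\ge\tfrac12
$$

for every admissible plant. Computation is unrestricted.

We study $N(R)$ under either of two assumptions. The first is the linear fractional description of [1] with one full block and no feedthrough.

**Assumption 1 (Quadratic costs).** We have $\mathcal U=\mathbb R^n$, $f(u)=\frac12\|u\|^2$, $g(y)=\frac12\|y\|^2$ and

$$
\mathcal J=\{\Pi+E\Delta\Gamma:\ \|\Delta\|\le1\},
$$

where $E$ and $\Gamma$ are invertible.

Positive definite weights and reference values reduce to this form by affine changes of variables. For $z=(u,y)$, define $T$ and the symmetric matrix $\Theta$ by

$$
Tz=(q,p):=\big(\Gamma u,\ E^{-1}(y-\Pi u)\big),\qquad z^{\mathsf T}\Theta z:=\|q\|^2-\|p\|^2 .
$$

A plant is admissible if and only if the map $q\mapsto p$ on its graph is $1$-Lipschitz. Equivalently,

$$
(z-z')^{\mathsf T}\Theta(z-z')\ge0\quad\text{for all }z,z'\text{ on the graph}. \tag{5}
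$$

The matrix $\Theta$ has $n$ positive eigenvalues $\alpha_i$ and $m$ negative eigenvalues $-\nu_j$, with $0<\nu_1\le\dots\le\nu_m$. We set

$$
\kappa_i:=\alpha_i/\nu_1,\qquad \chi:=\max\{\|T\|,\|T^{-1}\|\}. \tag{6}
$$

The eigenvalues have modulus in $[\chi^{-2},\chi^2]$, so $\kappa_i\le\chi^4$.

**Assumption 2 (Convex costs).** The set $\mathcal U$ is nonempty, closed and convex. The function $f$ is differentiable and $\mu$-strongly convex, normalized so that $\min_{\mathcal U}f=0$. The function $g$ is convex and nonnegative, with $L$-Lipschitz gradient. Finally,

$$
\mathcal J=\{\Pi+\Delta:\ \|\Delta\|\le\gamma\},\qquad \kappa:=L\gamma^2/\mu>0.
$$

## IV. Hiding and finding a good operating point

We first develop two geometric tools, one for each side of the bound.

### A. Hiding a point

For $\kappa_1,\dots,\kappa_k>0$, write $\|x\|_K^2:=\sum_i\kappa_ix_i^2$. The following proposition constructs a background response and a family of better responses that rarely differ from it at any given point.

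**Proposition 1 (Hidden wells).** *Let $R>1$, $k\ge1$ and $\beta_i=\beta_R(\kappa_i)$. There are a bounded set $S\subset\mathbb R^k$ of positive volume and $C^\infty$ functions $h_\circ$ and $h_v$, $v\in S$, from $\mathbb R^k$ to $\mathbb R$, all $1$-Lipschitz for $\|\cdot\|_K$, such that:*

*(i) $\|x\|^2+h_\circ(x)^2>R\,(\|v\|^2+h_v(v)^2)$ for all $x\in\mathbb R^k$ and $v\in S$;*

*(ii) for each fixed $x$ and uniform $v\in S$, the functions $h_v$ and $h_\circ$ agree near $x$ except with probability at most $Ck^2/\prod_i\beta_i$.*

*The constant $C$ depends only on $R$.*

*Proof.* For $\sigma\in(0,1)$, define

$$
Q_v(\sigma):=\sum_i\frac{\kappa_iv_i^2}{\sigma+\kappa_i},\qquad
w_i(\sigma):=\frac{\kappa_i^2}{\sigma(\sigma+\kappa_i)},\qquad
G(\sigma):=\prod_i\Big(\frac{w_i(\sigma)}{w_i(\tau)}\Big)^{1/k}.
$$

Completing squares gives

$$
\|x\|^2+\frac{\|x-v\|_K^2}{\sigma}=Q_v(\sigma)+\sum_iw_i(\sigma)\big(v_i-(1+\sigma/\kappa_i)x_i\big)^2. \tag{7}
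$$

The function $Q_v$ is convex. The function $G$ is decreasing and log-convex, hence convex, with $G(\tau)=1$ and $G\ge\tau^2$.

*Step 1: the set $S$.* Let $V:=|\mathbb B|\prod_iw_i(\tau)^{-1/2}$ and

$$
\mathcal E:=\{v:\ R\|v\|^2-Q_v(\tau)\le1\}.
$$

By (2), $R-\kappa_i/(\tau+\kappa_i)=w_i(\tau)/\beta_i^2$. Hence $|\mathcal E|=V\prod_i\beta_i$.

On $\mathcal E$ we have $\|v\|^2\le1/(R-1)$ and $0\le-Q_v'(\tau)\le\|v\|^2/\tau$. Divide the ranges of these two quantities into intervals of length $1/k$. By the pigeonhole principle, there are $a,b\ge0$ and a Borel set $S\subseteq\mathcal E$ with $|S|\ge|\mathcal E|/(Ck^2)$ on which

$$
a-1/k\le\|v\|^2\le a,\qquad |Q_v'(\tau)+b|\le1/k .
$$

Define $t_0,\rho>0$ by

$$
R^2t_0^2=b-G'(\tau),\qquad \rho^2=R(a+t_0^2)+1/k.
$$

For $v\in S$, the convex function $\psi(\sigma):=Q_v(\sigma)+G(\sigma)+t_0^2/(1-\sigma)$ satisfies

$$
|\psi'(\tau)|\le1/k,\qquad \psi(\tau)\ge R(\|v\|^2+t_0^2)\ge\rho^2-(R+1)/k .
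$$

Thus $\psi\ge\rho^2-(R+2)/k$ on $(0,1)$. Since $G\ge\tau^2$, we obtain

$$
\rho^2-\frac{t_0^2}{1-\sigma}-Q_v(\sigma)\le\Big(1+\frac Ck\Big)G(\sigma)
\quad\text{for all }v\in S,\ \sigma\in(0,1). \tag{8}
$$

*Step 2: the background and the wells.* Set

$$
h(x):=\max_{\|x'\|\le\rho}\Big\{\sqrt{\rho^2-\|x'\|^2}-\|x-x'\|_K\Big\},\qquad
\phi_v(x):=t_0+\|x-v\|_K .
$$

Both functions are $1$-Lipschitz for $\|\cdot\|_K$. Taking $x'=x$ when $\|x\|\le\rho$ shows that $\|x\|^2+h(x)^2\ge\rho^2$ everywhere.

Fix $x$, choose a maximizer $x'$ in the definition of $h(x)$, and let $\ell:=\sqrt{\rho^2-\|x'\|^2}$. If $\phi_v(x)<h(x)$, the triangle inequality gives $\|x'-v\|_K<\ell-t_0$. This is impossible if $\ell\le t_0$. Otherwise let $\sigma:=1-t_0/\ell$, which does not depend on $v$. Then

$$
\|x'\|^2+\frac{\|x'-v\|_K^2}{\sigma}<\|x'\|^2+\ell^2-t_0\ell=\rho^2-\frac{t_0^2}{1-\sigma}.
$$

By (7) and (8), every such $v\in S$ lies in the ellipsoid

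$$
\sum_iw_i(\sigma)\big(v_i-(1+\sigma/\kappa_i)x_i'\big)^2\le(1+C/k)\,G(\sigma).
$$

By the definition of $G$, its volume is $(1+C/k)^{k/2}V\le e^{C/2}V$. Dividing by $|S|$ gives

$$
\Pr_v\big[\phi_v(x)<h(x)\big]\le Ck^2\Big/\prod_i\beta_i. \tag{9}
$$

*Step 3: smoothing.* Take a smooth probability density supported in $\{\|x\|_K\le\varepsilon\}$. Let $h_\circ$ and $h_v$ be its convolutions with $h-3\varepsilon$ and $\min\{h-3\varepsilon,\phi_v\}$, respectively. The Lipschitz bounds are preserved.

If $\phi_v(x)\ge h(x)$, then $\phi_v\ge h-3\varepsilon$ within $K$-distance $3\varepsilon/2$ of $x$. Hence $h_v=h_\circ$ near $x$, and (9) proves (ii).

For $v\in S$, we have $h(v)\ge\sqrt{\rho^2-a}>t_0$. For small $\varepsilon$, it follows that $|h_v(v)-t_0|\le\varepsilon$ for all $v\in S$. Moreover, $|h_\circ-h|\le4\varepsilon$. Since $\rho^2>R(a+t_0^2)$, a sufficiently small $\varepsilon$ gives

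$$
\|x\|^2+h_\circ(x)^2\ge(\rho-4\varepsilon)^2>R\big(a+(t_0+\varepsilon)^2\big),
$$

which proves (i). ∎

### B. Finding a point

Next, we give a distribution that approximates any point of the unit ball to a prescribed relative accuracy.

**Proposition 2 (Sampling).** *Let $k\ge1$, $A=\operatorname{diag}(1/\beta_1,\dots,1/\beta_k)$ with $\beta_i\ge1$, and $0<\eta\le1$. Set $r(\xi):=(\|A\xi\|^2+\eta^2)^{1/2}$, and draw $\xi$ with density proportional to $r^{-k}$ on $\{r\le3k\}$. Then, for every $\xi^\star\in\mathbb B$,*

$$
\Pr\big[\|\xi-\xi^\star\|\le r(\xi)\big]\ge\frac{\det A}{4\,(1+k\log(3k/\eta))}.
$$

*Proof.* The function $r$ is smooth and $1$-Lipschitz. Let

$$
\mathcal G:=\{\xi:\ \|\xi-\xi^\star\|\le r(\xi)\le3k\},\qquad Z(\xi):=(\xi-\xi^\star)/r(\xi).
$$

For $\|z\|\le1-\frac1{2k}$, the map $\xi\mapsto\xi^\star+r(\xi)z$ is a contraction. Its fixed point satisfies $r(\xi)\le\sqrt2+(1-\frac1{2k})r(\xi)$, and so belongs to $\mathcal G$. Thus $Z(\mathcal G)$ contains $(1-\frac1{2k})\mathbb B$, whose volume is at least $|\mathbb B|/2$.

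On $\mathcal G$ we have $|\det\partial Z|=r^{-k}|1-\langle\nabla r,Z\rangle|\le2r^{-k}$. The area formula gives $\int_{\mathcal G}r^{-k}\ge|\mathbb B|/4$.

Finally, $r\ge\max\{\|A\xi\|,\eta\}$. Polar coordinates in $A\xi$ therefore bound the normalizing integral by $|\mathbb B|(1+k\log(3k/\eta))/\det A$. ∎

We will use the samples as constant offsets in a feedback loop. The following definition states what the loop must achieve.

**Definition 2 (Dither family).** Let $0\le k\le n$, $\beta_1,\dots,\beta_k>1$ and $A=\operatorname{diag}(1/\beta_i)$. Consider a feedback rule that, given $s\in\mathbb R^k$, applies inputs $u_0(s),u_1(s),\dots$ in $\mathcal U$ and measures once at each. It is a *dither family* for the ratio $R$, with gains $\beta_i$ and constants $C_0\ge1$ and $\theta\in[0,1)$, if every admissible plant has a vector $s^\star$ with $\|s^\star\|^2\le C_0\Phi^\star$ such that

$$
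\Phi(u_j(s))\le R\Phi^\star+\tfrac12\big(\|s-s^\star\|^2-\|As\|^2\big)+C_0\theta^j\big(\Phi^\star+\|s\|^2\big) \tag{10}
$$

for all $s$ and all $j\ge1$.

> **Algorithm 1: Dithered feedback**
>
> **Input:** a dither family, $\eta\in(0,1]$, a run length $j$ and a number of runs.
>
> 1. Measure $\hat\Phi:=\Phi(u_1(0))$ and set $\ell:=(C_0\hat\Phi)^{1/2}$.
> 2. In each run, draw an independent $\xi$ as in Proposition 2 and run the loop up to $u_j(\ell\xi)$.
> 3. Return the measured input of least cost.

When $k=0$, the algorithm makes a single run with $s=0$.

**Proposition 3 (Cost of dithering).** *Let $R>1$ and $\kappa_1,\dots,\kappa_n>0$. Suppose that, for each $R'\in[\frac{1+R}2,R]$, there is a dither family for $R'$ whose gains are those numbers $\beta_{R'}(\kappa_i)$ that exceed one. Suppose also that these families share the constants $C_0,\theta$. Then*

$$
N(R)\le Cn\log^2(2n)\,M_R,
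$$

*where $C$ depends only on $R$, $C_0$, $\theta$ and an upper bound on the $\kappa_i$.*

*Proof.* Let $\varepsilon:=\min\{1,R-1\}/(2n)$, and use the family for $R':=R-\varepsilon$. Since $\beta_{R'}\le\beta_R/(1-\frac1{2n})$, we have $M_{R'}\le2M_R$.

By (10), $\Phi^\star\le\hat\Phi\le C\Phi^\star$. If $\hat\Phi=0$, an optimum has been found. Otherwise $\xi^\star:=s^\star/\ell$ lies in $\mathbb B$.

On the event of Proposition 2, the second term of (10) is at most $\eta^2\ell^2/2$. Every sample satisfies $\|s\|\le3n\ell\max_i\beta_i$. Thus $\eta^2=c\varepsilon$ and $j=\lceil C\log(2n)\rceil$ make the last two terms of (10) sum to at most $\varepsilon\Phi^\star$.

By Proposition 2, $Cn\log(2n)M_{R'}$ runs produce this event with probability at least $1/2$. When $k=0$, the second term of (10) vanishes and one run suffices. ∎

## V. Application to feedback optimization

### A. Quadratic costs

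Under Assumption 1, the two tools determine the complexity of each individual model $(\Pi,E,\Gamma)$.

**Proposition 4 (Complexity for quadratic costs).** *Under Assumption 1, with $\kappa_i$ as in (6), every $R>1$ satisfies*

$$
c\,n^{-2}M_R-1\ \le\ N(R)\ \le\ C\,n\log^2(2n)\,M_R .
$$

*Here $c$ depends only on $R$, and $C$ only on $R$ and $\chi$. The lower bound holds for $C^\infty$ plants, even if each measurement also returns all derivatives of $\pi$.*

*Proof.* Write $z=(u,y)$ in orthonormal eigenvector coordinates $(x,t)\in\mathbb R^n\times\mathbb R^m$ of $\Theta$. Then

$$
z^{\mathsf T}\Theta z=\sum_i\alpha_ix_i^2-\sum_j\nu_jt_j^2,
$$

and the cost at $z$ is $\frac12(\|x\|^2+\|t\|^2)$. Let $I:=\{i:\kappa_i>R-1\}$, and let $k$ be its cardinality.

*Lower bound.* The bound is trivial if $k=0$. Otherwise, apply Proposition 1 to $(\kappa_i)_{i\in I}$. For $h$ equal to $h_\circ$ or to some $h_v$, consider the surface

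$$
t=(h(x_I),0,\dots,0),\qquad x\in\mathbb R^n .
$$

It satisfies (5), by the Lipschitz bound on $h$. Two of its points therefore satisfy

$$
\|x-x'\|\le\|z-z'\|\le\sqrt2\,\chi\|\Gamma(u-u')\|.
$$

The smooth map $x\mapsto u$ is thus injective, has invertible derivative and has closed image. Its image is also open, so it is a diffeomorphism of $\mathbb R^n$. Hence the surface is the graph of an admissible $C^\infty$ plant, denoted $\pi_\circ$ or $\pi_v$.

Fix the random seed of an algorithm that uses at most $N$ measurements, and run it on $\pi_\circ$. Its queries and its output give at most $N+1$ points on the graph. Draw $v$ uniformly from $S$. By Proposition 1(ii), except with probability $(N+1)Ck^2/M_R$, the plants $\pi_v$ and $\pi_\circ$ agree near all these points.

In that case the algorithm behaves identically on $\pi_v$. By Proposition 1(i), its output then costs more than $R$ times the optimum for $\pi_v$. Averaging over the seed shows that success probability $1/2$ requires $(N+1)Ck^2/M_R\ge1/2$.

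*Upper bound.* Let $\mathcal N_x$ be the affine space of points with first coordinate block $x$. For $z\in\mathcal N_0$,

$$
\|q\|^2-\|p\|^2\le-\chi^{-2}\|z\|^2\le-\chi^{-4}\|p\|^2 .
$$

Hence $\|q\|\le\theta\|p\|$, where $\theta:=(1-\chi^{-4})^{1/2}<1$. Since $\dim\mathcal N_0=m$, each $\mathcal N_x$ is the graph of a known affine map $p\mapsto q$ with Lipschitz constant at most $\theta$.

Starting from $u_0=0$, measure $y_j$ and compute $p_j=E^{-1}(y_j-\Pi u_j)$. Let $u_{j+1}$ be the input component of the point of $\mathcal N_x$ with $p=p_j$. By (5), this iteration is a $\theta$-contraction in $q$. It converges to the unique point $\bar z=(x,t)$ of the plant graph in $\mathcal N_x$, and $z_j=(u_j,y_j)$ satisfies

$$
\|z_j-\bar z\|\le\sqrt2\,\chi^2\theta^j\|\bar z\|. \tag{11}
$$

Let $z^\star=(x^\star,t^\star)$ be optimal. By (5), $\|t-t^\star\|^2\le\sum_i\kappa_i(x_i-x_i^\star)^2$. Together with $\|t\|^2\le R\|t^\star\|^2+\|t-t^\star\|^2/\tau$, this gives

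$$
\|\bar z\|^2-R\|z^\star\|^2\le\sum_i\Big[x_i^2+\frac{\kappa_i}\tau(x_i-x_i^\star)^2-R(x_i^\star)^2\Big]. \tag{12}
$$

The number $\omega_i:=\kappa_i/\tau-R$ is positive exactly when $i\in I$. For $i\notin I$, choose $x_i=0$, so that the summand is $\omega_i(x_i^\star)^2\le0$. For $i\in I$, set

$$
x_i:=\frac{\tau\sqrt{\omega_i}}{\kappa_i}\,s_i,\qquad s_i^\star:=\sqrt{\omega_i}\,x_i^\star .
$$

By (2), the summand equals $(s_i-s_i^\star)^2-s_i^2/\beta_R(\kappa_i)^2$.

In particular, $\|s^\star\|^2\le C\Phi^\star$ and $\|\bar z\|^2\le C(\Phi^\star+\|s\|^2)$. Now (11) and (12) imply (10). The constants are uniform when the ratio ranges over a compact subset of $(1,\infty)$, so Proposition 3 applies. ∎

**Remark 1.** The positive eigenspace of $\Theta$ is the graph of a matrix $\tilde\Pi$, and $\mathcal N_0=\{u+\tilde\Pi^{\mathsf T}y=0\}$. Without dither, the loop therefore reaches the equilibrium of OAG with $\tilde\Pi$ in place of $\Pi$. By (12), this equilibrium has ratio at most $1+\max_i\kappa_i$.

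### B. Convex costs

Under Assumption 2, the cost cannot in general be diagonalized together with the uncertainty. We show that constraints and nonquadratic penalties nevertheless leave the worst-case base unchanged.

Translate $u$ so that $0$ minimizes $f$ on $\mathcal U$, and rescale $u$ and $y$ so that $\mu=L=1$. Then $f(u)\ge\frac12\|u\|^2$ on $\mathcal U$, and $\delta(u):=\pi(u)-\Pi u$ is $\sqrt\kappa$-Lipschitz on $\mathcal U$. Set

$$
\lambda:=1+\kappa,\qquad W:=1+\kappa/\tau .
$$

For an offset $d\in\mathbb R^n$, start from $u_0=0$, measure $y_j=\pi(u_j)$ and apply

$$
u_{j+1}=\operatorname*{argmin}_{u\in\mathcal U}\ f(u)+\frac\kappa2\|u\|^2-\langle d,u\rangle+g\big(y_j+\Pi(u-u_j)\big). \tag{13}
$$

This is the classical bias update [16], with a regularization term and an offset added.

**Proposition 5 (Regularized feedback).** *Under Assumption 2 and the normalization above, (13) is a contraction with factor less than $1/2$. Denote its fixed point by $\bar u(d)$. For every $R>1$ and every admissible plant, there is a vector $d^\star$ such that, with $\beta=\beta_R(\kappa)$,*

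$$
\Phi(\bar u(d))\le R\Phi^\star+\frac W{2\lambda^2}\Big(\|d-d^\star\|^2-\frac{\|d^\star\|^2}{\beta^2}\Big)\quad\text{for all }d, \tag{14}
$$

*and $W\|d^\star\|^2\le2R\beta^2\lambda^2\Phi^\star$. In particular, $\Phi(\bar u(0))\le(1+\kappa)\Phi^\star$.*

*Proof.* *Step 1: contraction.* The last term of (13) is $g(\Pi u+\delta(u_j))$. Suppose that $\delta(u_j)$ changes by $r$. Let $a$ and $p$ be the resulting changes in the minimizer and in the gradient of $g$ at the minimizer. The optimality conditions and (3) give

$$
\lambda\|a\|^2\le-\langle p,\Pi a\rangle\le\langle p,r\rangle-\|p\|^2\le\tfrac14\|r\|^2. \tag{15}
$$

The contraction factor is thus at most $\frac12\sqrt{\kappa/\lambda}<\frac12$.

*Step 2: the choice of $d^\star$.* Let $u^\star$ minimize $\Phi$, and define on $\mathcal U\times\mathbb R^m$

$$
\mathcal L(u,e):=f(u)+g\big(\Pi u+\delta(u^\star)+e\big)+\frac{\kappa\|u-u^\star\|^2-\|e\|^2}{2\tau}.
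$$

This function is $W$-strongly convex in $u$. It is strongly concave in $e$ because $1/\tau>1$. Let $(u^\circ,e^\circ)$ be its saddle point, and set

$$
b:=u^\star-u^\circ,\qquad d^\star:=\kappa u^\circ+\frac\kappa\tau b=\kappa\Big(u^\star+\frac b{R-1}\Big).
$$

By (4), $\mathcal L(u^\star,e^\circ)\le f(u^\star)+Rg(\pi(u^\star))$. Strong convexity and $f(u^\star)\ge\frac12\|u^\star\|^2$ then give

$$
0\le\mathcal L(u^\circ,0)\le\mathcal L(u^\circ,e^\circ)\le R\Phi^\star-\tfrac12X,\qquad X:=W\|b\|^2+(R-1)\|u^\star\|^2. \tag{16}
$$

By Cauchy–Schwarz and the identity $(R-1)W+1=R\lambda$,

$$
\|d^\star\|^2\le\kappa^2\Big(\frac1{R-1}+\frac1{(R-1)^2W}\Big)X=\frac{\beta^2\lambda^2}W\,X. \tag{17}
$$

Since $X\le2R\Phi^\star$, this proves the bound on $d^\star$.

*Step 3: comparison with the fixed point.* Write $\bar u=\bar u(d)$ and $\bar e:=\delta(\bar u)-\delta(u^\star)$. The Lipschitz bound on $\delta$ gives $\Phi(\bar u)\le\mathcal L(\bar u,\bar e)$. Let

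$$
\bar p:=\nabla g(\pi(\bar u)),\qquad p^\circ:=\nabla g\big(\Pi u^\circ+\delta(u^\star)+e^\circ\big),
$$

and define

$$
a:=\bar u-u^\circ,\qquad r:=\bar e-e^\circ,\qquad p:=\bar p-p^\circ,\qquad q:=d-d^\star-\lambda a .
$$

The two arguments of $g$ differ by $\Pi a+r$. Optimality of $e^\circ$ gives $e^\circ=\tau p^\circ$. Optimality of $u^\circ$ and of $\bar u$ shows that

$$
\zeta^\circ:=\frac\kappa\tau b-\Pi^{\mathsf T}p^\circ,\qquad
\bar\zeta:=d-\kappa\bar u-\Pi^{\mathsf T}\bar p=q+a+\frac\kappa\tau b-\Pi^{\mathsf T}\bar p
$$

are subgradients of the restriction of $f$ to $\mathcal U$, at $u^\circ$ and $\bar u$ respectively. Hence $\langle\bar\zeta-\zeta^\circ,a\rangle\ge\|a\|^2$, that is, $\langle q,a\rangle\ge\langle p,\Pi a\rangle$. By (3),

$$
\langle q,a\rangle+\langle p,r\rangle-\|p\|^2\ge0. \tag{18}
$$

From $(u^\circ,e^\circ)$ to $(\bar u,\bar e)$, the three terms of $\mathcal L$ increase by at most

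$$
\langle\bar\zeta,a\rangle-\tfrac12\|a\|^2,\qquad
\langle\bar p,\Pi a+r\rangle-\tfrac12\|p\|^2,\qquad
\frac\kappa{2\tau}\|a\|^2-\frac\kappa\tau\langle a,b\rangle-\frac{\|r\|^2}{2\tau}-\langle p^\circ,r\rangle,
$$

respectively. These bounds sum to

$$
\langle q,a\rangle+\frac W2\|a\|^2+\langle p,r\rangle-\frac12\|p\|^2-\frac{\|r\|^2}{2\tau}.
$$

Let $\omega:=W/\lambda$, which lies in $[1,1/\tau]$. Adding $\omega-1$ times the left side of (18), we obtain

$$
\mathcal L(\bar u,\bar e)-\mathcal L(u^\circ,e^\circ)\le
\Big[\omega\langle q,a\rangle+\frac W2\|a\|^2\Big]+\Big[\omega\langle p,r\rangle-\big(\omega-\tfrac12\big)\|p\|^2-\frac{\|r\|^2}{2\tau}\Big].
$$

The second bracket is at most $-\frac\omega2\|p-r\|^2\le0$. The first is at most

$$
\frac W2\Big\|a+\frac q\lambda\Big\|^2=\frac W{2\lambda^2}\|d-d^\star\|^2.
$$

Combining this with (16) and (17) proves (14). The last claim follows by taking $d=0$ and $R=1+\kappa$, for which $\beta=1$. ∎

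**Remark 2.** The point $\bar u(d)$ is the online approximate solution, in the sense of [1], for the input cost $f(u)+\frac\kappa2\|u\|^2-\langle d,u\rangle$. The last two inequalities in (15) show that the corresponding OAG operator is $(\lambda-\kappa/4)$-strongly monotone. If $\nabla f$ is Lipschitz, OAG with a small step therefore converges to $\bar u(d)$ for every $\kappa$ [1, Proposition 3]. In the original units, the regularizer is $\frac12L\gamma^2\|u-u_f\|^2$, where $u_f$ minimizes $f$ on $\mathcal U$.

**Proposition 6 (Complexity for convex costs).** *Let $R>1$ and $B:=\max\{1,\beta_R(\kappa)\}$. Every problem satisfying Assumption 2 has*

$$
N(R)\le C\,n\log^2(2n)\,B^n,
$$

*where $C$ depends only on $R$ and $\kappa$. Conversely, for every $\Pi,\mu,L,\gamma$, there are $f,g,\mathcal U$ satisfying Assumption 2 for which*

$$
N(R)\ge c\,n^{-2}B^{n-1}-1,
$$

*where $c$ depends only on $R$. The lower bound holds for $C^\infty$ plants, even if each measurement also returns all derivatives of $\pi$.*

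*Proof.* We first transfer (14) to the iterates. Let $H^2:=\Phi^\star+\|d\|^2$. Proposition 5 gives

$$
\tfrac12\|\bar u\|^2\le\Phi(\bar u)\le CH^2,\qquad \|u_j-\bar u\|\le C2^{-j}H.
$$

Define $\Psi(u,u'):=f(u)+g(\Pi u+\delta(u'))$. By (4), $\sqrt{2\Psi}$ is $\sqrt\kappa$-Lipschitz in $u'$. For $j\ge1$ we obtain, in this order,

$$
\begin{aligned}
\Psi(\bar u,u_{j-1})&\le\Phi(\bar u)+C2^{-j}H^2,\\
\Psi(u_j,u_{j-1})&\le\Psi(\bar u,u_{j-1})+C2^{-j}H^2,\\
\Phi(u_j)&\le\Psi(u_j,u_{j-1})+C2^{-j}H^2.
\end{aligned}
$$

The first and third lines use the Lipschitz property. The second uses the minimality of $u_j$ in (13), since $\frac\kappa2\|u\|^2-\langle d,u\rangle$ changes by at most $C2^{-j}H^2$ between $u_j$ and $\bar u$.

If $\beta\le1$, the choice $d=0$ now gives a dither family with $k=0$. If $\beta>1$, set

$$
d:=\lambda\sqrt{(1-\beta^{-2})/W}\;s,\qquad s^\star:=\lambda^{-1}\sqrt{(1-\beta^{-2})W}\;d^\star .
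$$

The last term of (14) becomes $\frac12(\|s-s^\star\|^2-\|s\|^2/\beta^2)$. We obtain a dither family with $n$ gains equal to $\beta$ and with $\theta=1/2$. Its constants are uniform when the ratio ranges over a compact subset of $(1,\infty)$. Proposition 3 gives the upper bound.

For the lower bound, we may assume $n\ge2$ and work in normalized units. Let $\mathcal U$ be an $(n-1)$-dimensional subspace orthogonal to the first row of $\Pi$. Take $f(u)=\frac12\|u\|^2$ and $g(y)=\frac12y_1^2$. Apply Proposition 1 on $\mathcal U$ with all $\kappa_i=\kappa$, and define

$$
\pi(u):=\Pi u+h(\operatorname{Proj}_{\mathcal U}u)\,(1,0,\dots,0)^{\mathsf T}
$$

for $h$ equal to $h_\circ$ or $h_v$. These plants are smooth and admissible, and $2\Phi(u)=\|u\|^2+h(u)^2$ on $\mathcal U$. The fixed-seed argument in the proof of Proposition 4 gives $N(R)+1\ge cn^{-2}\beta^{n-1}$. The case $B=1$ is trivial. ∎

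## VI. Examples and applications

### A. Robust stability does not bound the cost ratio

Let $n=m=1$, $\mathcal U=\mathbb R$, $f=u^2/2$ and $g=y^2/2$. Take $\Pi=\gamma/2$ and $\pi(u)=1-\gamma u/2$, so that $\kappa=\gamma^2$. For $\kappa<4$, the OAG operator is $(1-\kappa/4)$-strongly monotone for every admissible plant, and OAG is robustly stable.

On this plant, its limit solves $u+\gamma y/2=0$ and costs $\frac12(1+\kappa/4)/(1-\kappa/4)^2$. The optimum is $\frac12/(1+\kappa/4)$. The ratio is therefore

$$
\Big(\frac{4+\kappa}{4-\kappa}\Big)^2=1+\frac\kappa{(1-\kappa/4)^2}.
$$

It diverges as $\kappa\to4$, and at $\kappa=4$ there is no equilibrium. The regularized loop has ratio at most $1+\kappa$ throughout.

### B. A well-conditioned nominal model

Take $\Pi=E=I_n$ and $\Gamma=\frac12I_n$ in Assumption 1, which corresponds to a $50\%$ Jacobian error. The eigenvalues of $\Theta$ are $(-7\pm\sqrt{65})/8$. Thus every $\kappa_i$ is approximately $0.0705$, and $\chi$ does not depend on $n$. Proposition 4 and its proof give the following.

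| Guaranteed excess cost | Measurements needed and sufficient |
|---|---|
| $8\%$ | a constant independent of $n$ |
| $5\%$ | $\beta^n$ up to polynomial factors, with $\beta\approx1.40$ |
| $1\%$ | $\beta^n$ up to polynomial factors, with $\beta\approx6.85$ |

### C. The distribution feeder of [1]

The feeder study in [1] has $\mu=L=2$ and an empirical bound $\gamma=1.43$, so $\kappa\approx2.045$. If this bound holds on all of $\mathcal U$, regularized OAG converges to within a factor $3.05$ of the global optimum.

For the class of problems with these parameters, a factor $2$ has complexity base about $1.66$, and a factor $1.5$ has base about $2.87$. These lower bounds concern the class. Further knowledge of a particular feeder may allow better guarantees.

## VII. Conclusions

We determined, up to polynomial factors in the number of inputs, how many measurements are needed to guarantee a given cost ratio under full-block Jacobian uncertainty. For convex costs and large $n$, a budget of $B^n$ measurements with $B>1$ yields the optimal worst-case ratio $R$ given asymptotically by

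$$
\sqrt R-\frac1{\sqrt R}=\frac1B\cdot\frac\kappa{\sqrt{1+\kappa}} .
$$

For unconstrained quadratic costs, the complexity of each model is a product over the eigenvalues of its uncertainty form. The analysis assumes static plants and exact measurements, and does not charge for the cost incurred while exploring. It remains open whether a product formula holds for several uncertainty blocks, or for direction-dependent uncertainty combined with general convex costs.
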